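# The Exact Exponent of the Hungarian Embedding for Functional Response Quantile Regression under a Gaussian Copula

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to logarithmic factors, how closely the regression quantile process of a functional response can be coupled with its Gaussian limit, uniformly over locations in $[0,1]^d$ and quantile levels in a compact interval. We assume bounded covariates, smooth coefficient functions, and a stationary Gaussian copula of Matérn type with smoothness $\alpha$. The responses are observed without error at common locations, and the estimator is fitted at each location. We construct a coupling with error $n^{-\kappa}$, where $\kappa=1/\{2+2d(1-1/\alpha)_+\}$, and show that no coupling has a larger exponent when the locations are sufficiently dense. Thus, rough responses ($\alpha\le1$) admit the classical Hungarian exponent $1/2$ in every dimension, and additional smoothness makes the approximation worse. For curves, the error is smaller than the $n^{-1/4}$ Bahadur remainder for every $\alpha$. We also bound the error of the Gaussian approximation for global test statistics and simultaneous confidence bands.

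*Key words and phrases:* Bahadur representation, Functional data, Hungarian embedding, Phase transition, Simultaneous confidence band.

## 1. Introduction

In many imaging and monitoring studies, each subject contributes a curve or an image, and covariates may affect its whole distribution. The functional response quantile regression model of Zhou et al. (2023) describes such effects by

$$y_i(s)=x_i^{\mathrm T}\beta(s,\tau)+\eta_i(s,\tau)\qquad(i=1,\dots,n),\tag{1.1}$$

where $\eta_i(s,\tau)$ has conditional $\tau$th quantile zero. Global tests and simultaneous confidence bands (SCBs) in this model replace $\sqrt n(\hat\beta-\beta)$, as a function of both $s$ and $\tau$, by a Gaussian process. Zhou et al. (2023) justify this step by weak convergence for a local linear estimator. They also name the lack of a Hungarian embedding, that is, a sharp pathwise Gaussian coupling, as the obstacle to treating sparse designs. Even for completely observed responses, however, the accuracy that such an embedding can have appears to be unknown. For the estimator fitted at each location, Liu et al. (2020) obtain a coupling with error $o_p(1)$ at a fixed $\tau$.

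For scalar responses, the answer is $n^{-1/2}\log n$ for the empirical and quantile processes (Komlós et al., 1975; Csörgő and Révész, 1978). Portnoy (2012) reached every exponent below $1/2$ for regression quantiles. These constructions use the ordering of a one-dimensional index set.

For random curves without covariates, central limit theorems are due to Swanson (2007), Kuelbs et al. (2013), and Kuelbs and Zinn (2013). For fractional Brownian motions with Hurst index $H$, Kevei and Mason (2017) couple the empirical process with exponent $H/(12H+10)$, and Kevei and Mason (2018) pass to quantiles by a Bahadur representation. General couplings for sums (Massart, 1989; Cattaneo et al., 2026) also reach a quantile estimator through its linearization. This route cannot give an error below $n^{-1/4}$, the exact order of the normalized Bahadur remainder (Kiefer, 1967).

We solve the problem for the estimator fitted at each location, when the within-response dependence is a stationary Gaussian copula of Matérn type. For smoothness $\alpha$ and $s\in[0,1]^d$, put

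$$\kappa=\frac{1}{2+2d\,(1-1/\alpha)_+}.\tag{1.2}$$

Under the conditions of Section 4, this paper makes three contributions. First, we construct a coupling with error $n^{-\kappa}$ up to logarithms. Second, we prove that this exponent is optimal for densely observed responses, so that a phase transition occurs at $\alpha=1$. Third, we give a way to pass the Bahadur barrier on a multidimensional index set. We reveal the responses from coarse to fine scales, and evaluate each new part of the score at the current estimate. The result is a martingale whose terminal value can be made accurate to nearly $n^{-1/2}$.

The coarse-to-fine order goes back to Komlós et al. (1975). The idea of coupling a martingale with a Gaussian process by comparing square roots of quadratic variations is taken from Eldan et al. (2020), who use it to bound Wasserstein distances for sums of independent vectors.

## 2. Estimation procedure

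### 2.1 Assumptions

Let $\mathcal I=[0,1]^d$ with $d\ge1$, and let $\mathcal T=[\tau_0,1-\tau_0]$ with $0<\tau_0<1/2$. Write $\Phi$ and $\phi$ for the standard normal distribution and density functions. We take

$$y_i(s)=x_i^{\mathrm T}\beta\big[s,\Phi\{W_i(s)\}\big],\tag{2.1}$$

where $x_i\in\mathbb R^p$ and $W_i$ is a stationary Gaussian field with standard normal marginals. The responses themselves need not be Gaussian, stationary, or homoscedastic. Zhang et al. (2022) similarly combine (1.1) with a copula. All subjects are observed on a set $\mathcal S\subset\mathcal I$, which may depend on $n$ and may equal $\mathcal I$.

### 2.2 Quantile regression estimation

Let $\rho_\tau(v)=v\{\tau-I(v<0)\}$ (Koenker and Bassett, 1978), and let $\hat\beta(s,\tau)$ be any minimizer of

$$b\mapsto\sum_{i=1}^n\rho_\tau\{y_i(s)-x_i^{\mathrm T}b\}.$$

This is defined for every $s\in\mathcal I$ and computable for $s\in\mathcal S$. Put $\hat\theta=\sqrt n(\hat\beta-\beta)$ and

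$$\Omega=E(x_1x_1^{\mathrm T}),\qquad D(s,\tau)=E\left\{\frac{x_1x_1^{\mathrm T}}{x_1^{\mathrm T}\partial_\tau\beta(s,\tau)}\right\}.$$

Let $\mathbb G$ be the continuous centered Gaussian process with covariance

$$\Sigma(s,t;\tau,\iota)=\Big[\mathrm{pr}\big\{W_1(s)\le\Phi^{-1}(\tau),\,W_1(t)\le\Phi^{-1}(\iota)\big\}-\tau\iota\Big]D(s,\tau)^{-1}\,\Omega\,D(t,\iota)^{-1}.$$

## 3. Inference procedure

### 3.1 Global test statistic

Consider $H_0:\mathsf C\beta=\mathsf c$, where $\mathsf C$ has full row rank. The analogue of the statistic of Zhou et al. (2023), with known covariance, is the average over $\mathcal S\times\mathcal T$ of

$$n(\mathsf C\hat\beta-\mathsf c)^{\mathrm T}\{\mathsf C\Sigma(s,s;\tau,\tau)\mathsf C^{\mathrm T}\}^{-1}(\mathsf C\hat\beta-\mathsf c).$$

Under $H_0$, its square root is a seminorm of $\hat\theta$ that is bounded by a constant times the supremum norm.

### 3.2 SCBs

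An SCB for the $l$th coefficient uses the seminorm $\sup_{\mathcal S\times\mathcal T}|\hat\theta_l|$. To allow smoothing, let $\{S_h\}$ be a family of linear smoothers in $s$ that contains the identity and is uniformly bounded in the supremum norm. Let $c_\gamma$ be the $1-\gamma$ quantile of $\sup_{h,s,\tau}|S_h\mathbb G_l|$. For any data-driven $\hat h$, the band $S_{\hat h}\hat\beta_l\pm c_\gamma n^{-1/2}$ contains the smoothed coefficient $S_{\hat h}\beta_l$ whenever the seminorm $\sup_{h,s,\tau}|S_h\hat\theta_l|$ is at most $c_\gamma$.

## 4. Theoretical properties

We use the following conditions.

(C1) The $x_i$ are independent and identically distributed (i.i.d.) with compact support $\mathcal X$, and $\Omega$ is positive definite.

(C2) For $x\in\mathcal X$ and $s\in\mathcal I$, the function $x^{\mathrm T}\beta(s,\cdot)$ is nondecreasing on $(0,1)$. For some compact interval $\mathcal T'\subset(0,1)$ containing $\mathcal T$ in its interior, $\beta$ is infinitely differentiable on $\mathcal I\times\mathcal T'$, and $x^{\mathrm T}\partial_\tau\beta>0$ on $\mathcal X\times\mathcal I\times\mathcal T'$.

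(C3) Model (2.1) holds. The $W_i$ are i.i.d. continuous centered stationary Gaussian fields with unit variance, independent of the covariates. For some $\alpha>0$, their spectral density $g$ satisfies, for every multi-index $\nu$,

$$g(\lambda)\ge c(1+|\lambda|)^{-2\alpha-d},\qquad|\partial^\nu g(\lambda)|\le C_\nu(1+|\lambda|)^{-2\alpha-d-|\nu|}.$$

**Remark 1.** Condition (C3) holds for every Matérn field with smoothness $\alpha$. It also holds, with $\alpha=H$, for $e^{-Hs}B_H(e^s)$, where $B_H$ is a fractional Brownian motion. This follows from Stirling's formula, because the spectral density is proportional to $|\Gamma(1-H+\mathrm i\lambda)/\Gamma(1/2+\mathrm i\lambda)|^2/(H^2+\lambda^2)$ (Nuzman and Poor, 2000).

**Theorem 1** (Hungarian embedding). *Suppose that (C1)–(C3) hold. There is a constant $C$ such that, for each $n$, the data and a copy $\mathbb G_n$ of $\mathbb G$ can be defined on one probability space with*

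$$\mathrm{pr}\Big\{\sup_{\mathcal I\times\mathcal T}\big|\sqrt n(\hat\beta-\beta)-\mathbb G_n\big|>n^{-\kappa}(\log n)^C\Big\}=O(n^{-b})\quad\text{for every }b>0.$$

**Theorem 2** (Optimality). *Suppose that (C1)–(C3) hold. There are constants $c,C>0$ such that, for any couplings of the data with copies $\mathbb G_n$ of $\mathbb G$, the following hold with probability tending to one.*

*(a) For every $\alpha>0$ and every nonempty $\mathcal S$,*

$$\sup_{\mathcal S\times\mathcal T}\big|\sqrt n(\hat\beta-\beta)-\mathbb G_n\big|\ge c\,n^{-1/2}\log n.$$

*(b) If $\alpha>1$ and every point of $\mathcal I$ is within $n^{-2\kappa'}$ of $\mathcal S$, for some fixed $\kappa'>\kappa$, then*

$$\sup_{\mathcal S\times\mathcal T}\big|\sqrt n(\hat\beta-\beta)-\mathbb G_n\big|\ge n^{-\kappa}(\log n)^{-C}.$$

**Remark 2.** Some values of $\kappa$ are as follows.

| | $\alpha\le1$ | $\alpha=3/2$ | $\alpha=2$ | $\alpha\to\infty$ |
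|---|---|---|---|---|
| Curves ($d=1$) | 1/2 | 3/8 | 1/3 | 1/4 |
| Images ($d=2$) | 1/2 | 3/10 | 1/4 | 1/6 |
| Volumes ($d=3$) | 1/2 | 1/4 | 1/5 | 1/8 |

The last column is the exponent for the uniform empirical process indexed by balls in $\mathbb R^{d+1}$ (Beck, 1985; Massart, 1989).

**Remark 3.** Smoothness is harmful because $\mathbb G$ remains rough however smooth the responses are. For $\alpha>1$, describing $\mathbb G$ to accuracy $\delta^{1/2}$ takes about $\delta^{-d-1}$ numbers. Describing $\hat\theta$ to that accuracy takes at most about $n\delta^{-d/\alpha}$ numbers. The two counts agree at $\delta=n^{-2\kappa}$.

**Corollary 1.** *Suppose that (C1)–(C3) hold. Let $T_n$ be seminorms with $T_n(f)\le C_0\sup|f|$ and $T_n(\hat\theta)$ measurable, and fix $t_0>0$. Then, for some $C$,*

$$\sup_{t\ge t_0}\big|\mathrm{pr}\{T_n(\hat\theta)\le t\}-\mathrm{pr}\{T_n(\mathbb G)\le t\}\big|=O\{n^{-\kappa}(\log n)^C\}.$$

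**Remark 4.** Corollary 1 covers all the statistics in Section 3, with critical values computed from the law of $\mathbb G$. It does not include the error from estimating that law. Theorem 2 concerns the whole process, so an individual statistic may have a more accurate approximation.

The proofs are given in the Supplementary Material below.

## 5. Discussion

Under (C1)–(C3), the best exponent of Gaussian approximation for densely observed responses depends only on their smoothness and the dimension of their domain. We have not determined the powers of $\log n$. Our results concern the estimator of Section 2.2 and its linear smoothers. They do not cover the kernel-weighted check-loss estimator of Zhou et al. (2023), subject-specific sparse designs, measurement error, extreme quantiles, or non-Gaussian copulas.

## Supplementary Material

### S1. Notation and a multiscale expansion

Throughout, $n$ is large and $L=\log n$. An event holds with high probability (w.h.p.) if its complement has probability $O(n^{-b})$ for every $b$, uniformly in any indices held fixed. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le L^CB$. Constants $c,C$ depend only on the model and $\tau_0$. In particular, they do not depend on the quantities $J$, $K_0$, and $K_1$ chosen below.

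Put $\tau=\Phi(w)$ and $u=(s,w)\in\mathcal U=\mathcal I\times\Phi^{-1}(\mathcal T)$, and regard $\beta,D,\hat\theta,\mathbb G$ as functions of $u$. For $j\ge0$, let

$$\ell_j=2^{-j},\qquad\delta_j=2^{-j\alpha},\qquad r_j=\min(\ell_j,\delta_j),\qquad R_j=\max(\ell_j,\delta_j).$$

Then $r_jR_j=\ell_j\delta_j$, and both $\delta_j/r_j$ and $\ell_j/r_j$ are nondecreasing in $j$.

The sum and difference of $W_1(s)$ and $W_1(s')$ are independent. Hence the probability that a given $w$ lies between these two variables is at most $C\|W_1(s)-W_1(s')\|_2$, and

$$E|\mathbb G(u)-\mathbb G(u')|^2\le C\{|u-u'|+\|W_1(s)-W_1(s')\|_2\}.\tag{S1}$$

The right side is at most $C|u-u'|^{\min(\alpha,1)/2}$, and at most $C|u-u'|$ if $\alpha>1$.

The next lemma is a standard wavelet-type expansion; compare Meyer et al. (1999).

**Lemma 1.** *There are real functions $\psi_j$ with $|\partial^\nu\psi_j(v)|\le C_{\nu,M}(1+|v|)^{-M}$ for all $j,\nu,M$, such that $\sum_{k\in\mathbb Z^d}\psi_j(v-k)^2$ does not depend on $v$ and lies in $[c,C]$. If the $\xi_{jk}$ are i.i.d. standard normal, then $\sum_{j\ge0}\delta_j\sum_k\xi_{jk}\psi_j(2^js-k)$ has the law of $W_1$.*

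*Proof.* Choose smooth even $\omega_j\ge0$ with $\sum_j\omega_j^2=1$, where $\omega_0$ is supported in $|\lambda|\le2$, and $\omega_j(\lambda)=\omega_1(2^{1-j}\lambda)$ is supported in $2^{j-1}\le|\lambda|\le2^{j+1}$ for $j\ge1$. Put

$$\hat\psi_j(\lambda)=2^{j\alpha+jd/2}\omega_j(2^j\lambda)g(2^j\lambda)^{1/2},\qquad\psi_j(v)=(2\pi)^{-d/2}\int e^{\mathrm i\lambda^{\mathrm T}v}\hat\psi_j(\lambda)\,d\lambda.$$

The $\hat\psi_j$ are supported in $|\lambda|\le2$. By (C3), each of their derivatives is bounded uniformly in $j$, and $\int\hat\psi_j^2\in[c,C]$. This gives the decay. Parseval's identity on $[-\pi,\pi]^d$ gives

$$\delta_j^2\sum_k\psi_j(2^js-k)\psi_j(2^js'-k)=\int e^{\mathrm i\lambda^{\mathrm T}(s-s')}\omega_j(\lambda)^2g(\lambda)\,d\lambda,$$

which proves the other claims. ∎

Let $B_{ijk}$ be independent standard Brownian motions on $[0,1]$, independent of the covariates. Construct $W_i$ with coefficients $B_{ijk}(1)$. We reveal the covariates at time zero and run the Brownian motions of level $j$ during the time interval $[j,j+1]$. At time $j+t$, the known part of $W_i$ is

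$$V_i^{j,t}(s)=\sum_{l<j}\delta_l\sum_kB_{ilk}(1)\psi_l(2^ls-k)+\delta_j\sum_kB_{ijk}(t)\psi_j(2^js-k).$$

The remaining part has a standard deviation $\sigma_{j,t}\in[c\delta_j,C\delta_j]$ that does not depend on $s$.

We use levels $j\le J$, where $\delta_J\ge1/n$, so that $J\le CL$. The event

$$\mathcal A=\Big\{\sup_t|B_{ilk}(t)|\le L+l+\log(1+|k|)\text{ for all }i\le n,\ l\ge0,\ k\in\mathbb Z^d\Big\}$$

holds w.h.p. On $\mathcal A$, the derivative of order $\nu$ of level $l$ is at most $C_\nu(L+l)\delta_l\ell_l^{-|\nu|}$ on $\mathcal I$. Thus each $W_i$ is Hölder with exponent $\min(\alpha,1)/2$ and constant $CL$. Moreover, $\delta_l\ell_l^{-|\nu|}\le\delta_jr_j^{-|\nu|}$ for $l\le j$ and $|\nu|\ge1$. Hence $\mathcal A$ implies each of the events

$$\mathcal E_i^{j,t}=\Big\{\sup_{\mathcal I}|V_i^{j,t}|\le L^3,\ \ \sup_{\mathcal I}|\partial^\nu V_i^{j,t}|\le L^3\delta_jr_j^{-|\nu|}\text{ for }1\le|\nu|\le d+1\Big\}.$$

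### S2. A recursive approximation of the estimator

For $\theta\in\mathbb R^p$, define

$$a_i(u)=\frac{x_i}{x_i^{\mathrm T}\partial_w\beta(u)},\qquad q_i(u,\theta)=w+n^{-1/2}a_i(u)^{\mathrm T}\theta,\qquad z_i^{j,t}(u,\theta)=\frac{q_i(u,\theta)-V_i^{j,t}(s)}{\sigma_{j,t}}.$$

Then $\Phi(z_i^{j,t})$ is the conditional probability of $W_i(s)\le q_i$ at time $j+t$. The centered score and its part at level $j$ are

$$Z(u,\theta)=n^{-1/2}\sum_ix_i\big[\Phi(q_i)-I\{W_i(s)\le q_i\}\big],\qquad Z_j(u,\theta)=n^{-1/2}\sum_ix_i\big\{\Phi(z_i^{j,0})-\Phi(z_i^{j,1})\big\}.$$

For every real $y$,

$$E\exp\{-|y-V_1^{j,t}(s)|/\sigma_{j,t}\}\le2\sigma_{j,t}\le C\delta_j.\tag{S2}$$

This is trivial if $\sigma_{j,t}^2>1/2$. Otherwise, $V_1^{j,t}(s)$ has a density bounded by one. Let $\Theta=\{\theta:|\theta|\le L^3\}$.

**Lemma 2.** *Fix $t\in[0,1]$. W.h.p., uniformly in $u\in\mathcal U$, $\theta\in\Theta$, and $j<J$:*

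*(a) $\#\{i:|W_i(s)-q_i(u,\theta)|\le L^7/n\}\lesssim1$;*

*(b) $|Z|+|Z_j|\le CL$ and $|Z-\sum_{l<J}Z_l|\lesssim\delta_J^{1/2}$;*

*(c) $|Z_j|+r_j|\partial_sZ_j|+\delta_j|\partial_wZ_j|+n^{1/2}\delta_j|\partial_\theta Z_j|\lesssim\delta_j^{1/2}$;*

*(d) $n^{-1}\sum_i\exp\{-|z_i^{j,t}(u,\theta)|\}\lesssim\delta_j$.*

*Proof.* First fix $(u,\theta)$. The count in (a), even with twice the stated width, is binomial with mean $O(L^7)$. The first bound in (b) follows from Hoeffding's inequality. Part (d) follows from (S2) and Bernstein's inequality, since $\delta_j\ge1/n$.

Because $\Phi(z)\{1-\Phi(z)\}\le e^{-|z|}$, (S2) gives

$$E\big[\Phi(z_1^{j,0})-I\{W_1(s)\le q_1\}\big]^2\le C\delta_j\qquad(j\le J).\tag{S3}$$

Thus the bounded centered summands of $Z_j$ and $Z-\sum_{l<J}Z_l$ have variances $O(\delta_j)$ and $O(\delta_J)$, respectively, and Bernstein's inequality applies.

The derivatives of the summands of $Z_j$ are also centered. With the scaling in (c), they are $\tilde O(e^{-|z_i^{j,0}|}+e^{-|z_i^{j,1}|})$ on $\mathcal E_i^{j,0}\cap\mathcal E_i^{j,1}$. By the Cauchy–Schwarz inequality, truncation to this event changes their means by less than any power of $1/n$. Hence (S2) and Bernstein's inequality give (c).

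These bounds hold w.h.p. simultaneously on a net of $\mathcal U\times\Theta$ with mesh $n^{-C}$. On $\mathcal A$, all the terms not involving indicators have Lipschitz constants polynomial in $n$. For large $C$, moving to the nearest net point also changes each $W_i(s)-q_i$ by at most $1/n$. This extends (a) to all points, and shows that only $\tilde O(1)$ indicators change. The other bounds therefore extend as well. ∎

Define $\theta_0=0$ and

$$\theta_{j+1}(u)=\theta_j(u)+D(u)^{-1}Z_j\{u,\theta_j(u)\}.\tag{S4}$$

The function $\theta_j$ is known at time $j$. From now on, assume

$$\delta_J\ge L^{K_0}/n,\tag{S5}$$

where $K_0$ is a sufficiently large constant. Each of the finitely many bounds of the form $\tilde O\{(n\delta_J)^{-1/2}\}$ that occur below is then $o(1)$.

**Lemma 3.** *W.h.p., $|\theta_j|\le CL^2$ for all $j\le J$, and:*

*(a) $\sup_{\mathcal U}|\hat\theta-\theta_J|\lesssim\delta_J^{1/2}$, for every choice of minimizers;*

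*(b) for $j\le J$, $j'\ge j$, and $u,u'\in\mathcal U$,*

$$|\theta_j(u)-\theta_j(u')|\lesssim R_{j'}^{1/2}\big(1+|s-s'|/\ell_{j'}+|w-w'|/R_{j'}\big).$$

*Proof.* The first bound follows by induction from Lemma 2(b).

(a) Let $\theta\in\Theta$. By (C2), the residual $y_i(s)-x_i^{\mathrm T}\{\beta(u)+n^{-1/2}\theta\}$ has the sign of $W_i(s)-q_i^*$, where $q_i^*=q_i(u,\theta)+O(L^6/n)$. By Hoeffding's inequality and a net, w.h.p.

$$n^{-1}\sum_i\phi(w)x_ia_i(u)^{\mathrm T}=D(u)+\tilde O(n^{-1/2})$$

uniformly in $u$. Lemma 2(a) and a Taylor expansion of $\Phi(q_i)$ now show that every subgradient in $\theta$ of the check-loss objective equals

$$D(u)\theta-Z(u,\theta)+\tilde O(n^{-1/2}).$$

Its inner product with $\theta$ is positive on $|\theta|=L^3$. By convexity, every minimizer lies in $\Theta$, and so $D\hat\theta=Z(u,\hat\theta)+\tilde O(n^{-1/2})$.

Put $e_j=|\hat\theta(u)-\theta_j(u)|$. Subtracting (S4), summed over levels below $j$, and using Lemma 2(b) and (c), we obtain

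$$e_j\le A\delta_j^{1/2}+A\sum_{l<j}(n\delta_l)^{-1/2}e_l,\qquad A=L^C.$$

If $e_l\le2A\delta_l^{1/2}$ for $l<j$, the last term is at most $2A^2Jn^{-1/2}\le A\delta_J^{1/2}$, by (S5). Induction gives $e_j\le2A\delta_j^{1/2}$ for all $j\le J$.

(b) By subdividing a segment, we may assume $|s-s'|\le\ell_{j'}$ and $|w-w'|\le R_{j'}$. For $l<j$, we have $\ell_{j'}/r_l\le R_{j'}/\delta_l$. By Lemma 2(c), moving from $u$ to $u'$ at a fixed $\theta$ changes $D^{-1}Z_l$ by

$$\tilde O\{\delta_l^{1/2}\min(1,R_{j'}/\delta_l)\}=\tilde O(R_{j'}^{1/2}).$$

Thus $f_l=|\theta_l(u)-\theta_l(u')|$ satisfies

$$f_{l+1}\le\{1+A(n\delta_l)^{-1/2}\}f_l+AR_{j'}^{1/2}.\tag{S6}$$

The product of the factors in braces is bounded by (S5), so $f_j\le CAJR_{j'}^{1/2}$. ∎

### S3. Comparing Gaussian laws

Write $F^{\otimes2}=FF^{\mathrm T}$. For covariance matrices $A$ and $A'$ of the same size, let

$$\Delta(A,A')=\min\max_\nu\|X_\nu-X'_\nu\|_2,$$

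where the minimum is over centered jointly Gaussian vectors $X,X'$ with covariances $A,A'$. The triangle inequality holds: glue two couplings, and replace the result by a Gaussian vector with the same covariance. Integration against Gaussian white noise shows that, for any measure $\mu$,

$$\Delta\Big(\int F^{\otimes2}d\mu,\int F'^{\otimes2}d\mu\Big)^2\le\max_\nu\int(F_\nu-F'_\nu)^2d\mu.\tag{S7}$$

**Lemma 4.** *Let $M$ be a continuous vector martingale starting at zero, with $d\langle M\rangle_t=A_t\,dt$, and let $A'_t$ be bounded, measurable, deterministic covariance matrices. On an extension of the probability space, there is a centered Gaussian martingale $M'$ with $d\langle M'\rangle_t=A'_t\,dt$ and $d\langle M_\nu-M'_\nu\rangle_t\le\Delta(A_t,A'_t)^2dt$ for all $\nu$.*

*Proof.* The admissible cross-covariances $E(X'X^{\mathrm T})$ form a compact set, so a minimizing one, $C_t$, can be selected measurably. Put $H_t=C_tA_t^+$, where $A_t^+$ is the pseudoinverse. With an independent Brownian motion $\tilde B$, set

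$$dM'=H_t\,dM+(A'_t-H_tA_tH_t^{\mathrm T})^{1/2}d\tilde B.$$

The joint quadratic variation rate of $(M,M')$ is the covariance of the minimizing pair. Since $\langle M'\rangle$ is deterministic, $M'$ is Gaussian. ∎

**Lemma 5.** *Let $F_1,\dots,F_n$ be i.i.d. in a Euclidean space of dimension at most $n^C$, with $\|F_i\|\le K$. Put $\hat A=n^{-1}\sum_iF_i^{\otimes2}$ and $A=E\hat A$. Then, w.h.p., $\|\hat A^{1/2}-A^{1/2}\|_{\mathrm{op}}\lesssim Kn^{-1/2}$.*

*Proof.* Take $K=1$ and $\epsilon=Ln^{-1/2}$. We use the matrix Bernstein inequality (Tropp, 2012): independent centered symmetric $N\times N$ matrices with $\|X_i\|\le b$ and $\|\sum EX_i^2\|\le v$ satisfy

$$\mathrm{pr}\Big(\Big\|\sum X_i\Big\|\ge y\Big)\le2N\exp\{-y^2/(2v+2by/3)\}.$$

For $\lambda\in[\epsilon,1]$, apply it to the centered versions of $n^{-1}\{(A+\lambda^2)^{-1/2}F_i\}^{\otimes2}$, with $b=v=(n\lambda^2)^{-1}$ and $y=\epsilon/\lambda$. The failure probability is at most $2Ne^{-3L^2/8}$. Using $\lambda=\epsilon,2\epsilon,4\epsilon,\dots$, we obtain, w.h.p.,

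$$\pm(\hat A-A)\preceq(2\epsilon/\lambda)(A+\lambda^2)\qquad\text{for all }\lambda\in[\epsilon,1].$$

Let $P(\lambda)=\lambda^2(A+\lambda^2)^{-1}-\lambda^2(\hat A+\lambda^2)^{-1}$. We always have $\|P(\lambda)\|\le1$. Inverting the preceding inequalities gives $\|P(\lambda)\|\le4\epsilon/\lambda$ on $[4\epsilon,1]$. The resolvent identity gives $\|P(\lambda)\|\le4\epsilon/\lambda^2$ for $\lambda\ge1$. The claim follows from

$$\hat A^{1/2}-A^{1/2}=\frac2\pi\int_0^\infty P(\lambda)\,d\lambda.\qquad∎$$

### S4. The quadratic variation of the recursion

Let $\mathcal G\subset\mathcal U$ be a deterministic set of at most $n^C$ points. We identify an $\mathbb R^p$-valued function with the vector of its values on $\mathcal G$. By Itô's formula,

$$Z_j(u,\theta)=n^{-1/2}\sum_{i,k}\int_0^1\Gamma_{ik}^{j,t}(u,\theta)\,dB_{ijk}(t),\qquad\Gamma_{ik}^{j,t}(u,\theta)=x_i\frac{\delta_j}{\sigma_{j,t}}\,\phi\{z_i^{j,t}(u,\theta)\}\,\psi_j(2^js-k).$$

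We may substitute $\theta=\theta_j(u)$, because it is known at time $j$. Therefore, $D\theta_J$ is the terminal value of a continuous martingale $M$ on $[0,J]$. Its quadratic variation rate at time $j+t$, and the deterministic rate with which we compare it, are

$$\hat\Sigma_{j+t}=n^{-1}\sum_{i,k}\Gamma_{ik}^{j,t}\{\cdot,\theta_j(\cdot)\}^{\otimes2},\qquad\Sigma_{j+t}=\sum_kE\,\Gamma_{1k}^{j,t}(\cdot,0)^{\otimes2}.$$

Both have diagonal entries bounded by $C$.

**Lemma 6.** *For fixed $j<J$ and $t\in[0,1)$, w.h.p., $\Delta(\hat\Sigma_{j+t},\Sigma_{j+t})^2\lesssim n^{-1}(\ell_j/r_j)^d$.*

*Proof.* We drop the indices $j,t$, except in $\theta_j$, and work on $\mathcal A$ and the events of Lemmas 2 and 3. We freeze $\theta_j$ on small cells, replace each cell's empirical covariance by its mean, and remove the frozen value by a Gaussian change of measure.

*Step 0: Cells and weights.* For $(k,m)\in\mathbb Z^d\times\mathbb Z$, let $u_{km}=(s_k,w_m)$ be the point of $\mathcal U$ nearest to $(k\ell,mR)$. Put

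$$\Lambda_{km}(u)=1+|s/\ell-k|+|w/R-m|.$$

Then $|s-s_k|\le|s-k\ell|$, $|w-w_m|\le|w-mR|$, and $\sum_{k,m}\Lambda_{km}(u)^{-d-2}\le C$.

If $\sigma^2\le1/2$, let $c_{km}\in\Theta\cap n^{-1}\mathbb Z^p$ be a rounding of $\theta_j(u_{km})$. If $\sigma^2>1/2$, let $c_{km}=0$; in this case $R\ge c$. In both cases, Lemma 3 gives

$$|\theta_j(u)-c_{km}|\lesssim R^{1/2}\Lambda_{km}(u),\qquad|c_{k,m+1}-c_{km}|\lesssim R^{1/2}.\tag{S8}$$

With $\chi(y)=(1-|y|)_+$, define

$$\varsigma_{ikm}(\theta)=n^{-1/2}a_i(u_{km})^{\mathrm T}\theta,\qquad\chi_{ikm}(\theta)=\chi\Big\{\frac{V_i(s_k)-\varsigma_{ikm}(\theta)}R-m\Big\}.$$

Since $\sum_m\chi(y-m)=1$, we have $\sum_m\chi_{ikm}(0)=1$. By (S8), the arguments of $\chi$ in $\chi_{ikm}(c_{km})$ for consecutive $m$ differ by $1+\tilde O\{(nR)^{-1/2}\}$. At most three lie in $(-1,1)$. Comparison with a progression of step one gives

$$\sum_m\chi_{ikm}(c_{km})=1+\tilde O\{(nR)^{-1/2}\}\in[1/2,2].\tag{S9}$$

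Given (S8), this holds for every possible value of $x_i$ and $V_i$.

Suppose now that $\mathcal E_i$ holds, $\theta\in\Theta$, and $\chi_{ikm}(\theta)>0$. Then

$$\sigma z_i(u,\theta)-(w-mR)=n^{-1/2}\{a_i(u)-a_i(u_{km})\}^{\mathrm T}\theta+\{V_i(s_k)-V_i(s)\}+O(R).$$

The first term on the right is $\tilde O(n^{-1/2}R\Lambda_{km})$. The second is $\tilde O(R|s/\ell-k|)$, because $\ell\delta/r=R$. Let $z$ be any number with

$$z=z_i(u,\theta)+\tilde O\{(R/n)^{1/2}\Lambda_{km}(u)/\delta\}.\tag{S10}$$

Dividing the preceding identity by $R$ and using $\sigma\le C\delta\le CR$, we get

$$|w/R-m|\le C|z|+\tilde O(1+|s/\ell-k|)+\tilde O\{(nR)^{-1/2}\}\Lambda_{km}(u).$$

The last term can be absorbed by (S5). Hence

$$\Lambda_{km}(u)\lesssim(1+|z|)(1+|s/\ell-k|).\tag{S11}$$

We also have $|\phi(z)-\phi(z')|\le C|z-z'|(e^{-z^2/4}+e^{-z'^2/4})$. If $z$ and $z'$ both satisfy (S10), then (S11) and the decay of $\psi$ yield

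$$\psi(s/\ell-k)^2\{\phi(z)-\phi(z')\}^2\lesssim\frac R{n\delta^2}\,\Lambda_{km}(u)^{-d-2}\big(e^{-|z|}+e^{-|z'|}\big).\tag{S12}$$

*Step 1: Freezing.* For deterministic $\theta\in\Theta$, put

$$F_{ikm}(\theta)=I(\mathcal E_i)\,\chi_{ikm}(\theta)^{1/2}\,\Gamma_{ik}(\cdot,\theta),\qquad\hat A_{km}(\theta)=n^{-1}\sum_iF_{ikm}(\theta)^{\otimes2},\qquad A_{km}(\theta)=E\hat A_{km}(\theta).$$

Let $A_1=\sum_{k,m}\hat A_{km}(c_{km})$ and $A_2=\sum_{k,m}A_{km}(c_{km})$. In $A_2$, the values $c_{km}$ are inserted after taking expectations.

Multiply the $(i,k)$ term of $\hat\Sigma$ by $\sum_m\chi_{ikm}(c_{km})$. By (S7), (S9), and Lemma 2(d), this costs $\tilde O\{\delta/(nR)\}=\tilde O(n^{-1})$ in squared distance.

Next, replace $\theta_j(u)$ by $c_{km}$ in the $(i,k,m)$ term. By (S8), $z_i\{u,\theta_j(u)\}$ satisfies (S10) with $\theta=c_{km}$. Apply (S7) and (S12), average over $i$ using Lemma 2(d), and sum over $(k,m)$. This gives

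$$\Delta(\hat\Sigma,A_1)^2\lesssim R/(n\delta)=n^{-1}\ell/r.\tag{S13}$$

*Step 2: Concentration within cells.* Let $\mathcal D=(r\partial_s,\delta\partial_w)$, and define the Hilbert norm

$$\|F\|_{km}^2=\frac1{r^d\delta}\sum_{|\nu|\le d+1}\int_{\mathcal U}\Lambda_{km}(u)^{d+2}|\mathcal D^\nu F(u)|^2du.$$

Each $u$ lies in a box in $\mathcal U$ with sides comparable to $r,\dots,r,\delta$, on which $\Lambda_{km}$ varies by at most a constant factor. The Sobolev inequality on this box gives

$$|F(u)|^2\le C\Lambda_{km}(u)^{-d-2}\|F\|_{km}^2.\tag{S14}$$

Give functions on $\mathcal G$ the quotient norm, that is, the smallest norm of an extension to $\mathcal U$. This is a Euclidean norm and still satisfies (S14).

On $\mathcal E_i$, we have $|\mathcal D^\nu z_i(u,\theta)|\lesssim1$ for $1\le|\nu|\le d+1$. By (S11) and Lemma 1, for $|\nu|\le d+1$,

$$\Lambda_{km}^{d+2}\,|\mathcal D^\nu F_{ikm}(\theta)|^2\lesssim(1+|s/\ell-k|)^{-d-1}e^{-|z_i(u,\theta)|}.$$

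Since $\partial_wz_i\ge1/(2\sigma)$, the right side has integral at most $C\ell^d\delta$. Thus $\|F_{ikm}(\theta)\|_{km}^2\lesssim(\ell/r)^d$.

By (S9) and the decay of $\psi$, the cells with $|k|>n2^j$ contribute $O(n^{-2})$ in total to each diagonal entry of $A_1$ and $A_2$, so they may be discarded. The cells with $|m|>2L^3/R$ contribute nothing. Only polynomially many triples $(k,m,\theta)$ with $\theta\in\Theta\cap n^{-1}\mathbb Z^p$ remain. W.h.p., Lemma 5 holds for all of them, and hence at the random values $c_{km}$.

For each cell, apply $\hat A_{km}(c_{km})^{1/2}$ and $A_{km}(c_{km})^{1/2}$ to the same standard Gaussian vector, working in coordinates orthonormal for $\|\cdot\|_{km}$. Use independent vectors in different cells, and add the results. By (S14),

$$\Delta(A_1,A_2)^2\lesssim n^{-1}(\ell/r)^d\max_u\sum_{k,m}\Lambda_{km}(u)^{-d-2}\lesssim n^{-1}(\ell/r)^d.\tag{S15}$$

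*Step 3: Removing the frozen values.* Treat $(c_{km})$ as a fixed array, and drop the subject index. By (S7) and (S9), deleting $I(\mathcal E)$ from $A_2$ costs at most $C\,\mathrm{pr}(\mathcal E^c)$ in squared distance. If $\sigma^2>1/2$, the resulting matrix is $\Sigma$.

Otherwise, $v=\mathrm{var}\,V(s)=1-\sigma^2\ge1/2$. Put $\varrho_k(s)=\mathrm{cov}\{V(s),V(s_k)\}/v$ and $\varsigma=\varsigma_{km}(c_{km})$. The process $V-V(s_k)\varrho_k$ is independent of $V(s_k)$. Therefore, conditionally on $x$, every bounded measurable functional $\Psi$ satisfies

$$E\Psi(V)=E\{Q_{km}\Psi(V+\varsigma\varrho_k)\},\qquad Q_{km}=\exp\{-\varsigma V(s_k)/v-\varsigma^2/(2v)\}.$$

This shift changes $\chi_{km}(c_{km})$ into $\chi_{km}(0)$. It changes $z(u,c_{km})$ into a value $\tilde z_{km}(u)$ with

$$\sigma\{\tilde z_{km}(u)-z(u,0)\}=n^{-1/2}\{a(u)-a(u_{km})\}^{\mathrm T}c_{km}+\varsigma\{1-\varrho_k(s)\}.$$

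We have $|\varsigma|\lesssim n^{-1/2}$ and $|1-\varrho_k(s)|\le C\|V(s)-V(s_k)\|_2\lesssim R\Lambda_{km}(u)$. Since $R\le1$, the value $\tilde z_{km}(u)$ satisfies (S10) with $\theta=0$.

Let $\tilde\Gamma_{km}$ be $\Gamma_k$ with $\tilde z_{km}$ in place of $z$. The two matrices to be compared are now

$$\sum_{k,m}E\big\{\chi_{km}(0)\,Q_{km}\,\tilde\Gamma_{km}^{\otimes2}\big\}\qquad\text{and}\qquad\Sigma=\sum_{k,m}E\big\{\chi_{km}(0)\,\Gamma_k(\cdot,0)^{\otimes2}\big\}.$$

Apply (S7). On $\mathcal E$, we have $Q_{km}=1+\tilde O(n^{-1/2})$, so (S12) and (S2) bound the contribution by $\tilde O\{n^{-1}+R/(n\delta)\}$. On $\mathcal E^c$, use $Q_{km}\le e^{2|V(s_k)|}$, $\sum_m\chi_{km}(0)=1$, and $\sum_k\psi(s/\ell-k)^2\le C$. The Cauchy–Schwarz inequality bounds this contribution by $C\,\mathrm{pr}(\mathcal E^c)^{1/2}$.

Hence $\Delta(A_2,\Sigma)^2\lesssim n^{-1}\ell/r$. Together with (S13), (S15), and $d\ge1$, this proves the lemma. ∎

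### S5. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $J$ be the largest integer with $\delta_J\ge L^{K_0}n^{-2\kappa}$. Since $2\kappa\le1$, (S5) holds. Put $\mu=d(1-1/\alpha)_+$, so that $2\kappa(1+\mu)=1$. For $j<J$,

$$n^{-1}(\ell_j/r_j)^d=n^{-1}\delta_j^{-\mu}\le n^{-1+2\kappa\mu}=n^{-2\kappa}.$$

Take $\mathcal G$ to be a grid with mesh $n^{-C}$. For large $C$, w.h.p., both $\theta_J$ and $\mathbb G$ oscillate by at most $n^{-1/2}$ between any point and its nearest grid point. This follows from Lemma 3(b) for $\theta_J$, and from (S1) and Gaussian chaining for $\mathbb G$.

The quantity $\Delta(\hat\Sigma_t,\Sigma_t)^2$ is always bounded by $C$. By Fubini's theorem and Markov's inequality, the set of times at which the bound of Lemma 6 fails has length at most $1/n$, w.h.p. Hence, w.h.p.,

$$\int_0^J\Delta(\hat\Sigma_t,\Sigma_t)^2dt\lesssim n^{-2\kappa}.$$

Let $M'$ be the Gaussian martingale of Lemma 4 with rate $\Sigma_t$. A continuous martingale $Y$ starting at zero satisfies $\mathrm{pr}(|Y_J|\ge y,\langle Y\rangle_J\le v)\le2e^{-y^2/(2v)}$. Applying this to each coordinate of $M-M'$ gives, w.h.p.,

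$$\max_{\mathcal G}|D\theta_J-M'_J|\lesssim n^{-\kappa}.$$

The vector $M'_J$ has the covariance of $\sum_{j<J}Z_j(\cdot,0)$. Add to it an independent centered Gaussian vector with the covariance of $Z(\cdot,0)-\sum_{j<J}Z_j(\cdot,0)$. By (S3), the added vector is $\tilde O(\delta_J^{1/2})$ w.h.p. By orthogonality of martingale increments, the sum has the covariance of $Z(\cdot,0)$, and hence the law of $D\mathbb G$ on $\mathcal G$.

Multiply by $D^{-1}$, and extend to a copy $\mathbb G_n$ of $\mathbb G$ using its conditional law given the grid values. Lemma 3(a) and the oscillation bounds give, w.h.p.,

$$\sup_{\mathcal U}|\hat\theta-\mathbb G_n|\lesssim n^{-\kappa}+\delta_J^{1/2}\le CL^{K_0/2}n^{-\kappa}.\qquad∎$$

*Proof of Corollary 1.* Let $F_n(t)=\mathrm{pr}\{T_n(\mathbb G)\le t\}$. Gaussian measures are log-concave (Borell, 1974), so $\log F_n$ is concave. Moreover, $F_n(t_0/4)\ge\mathrm{pr}(C_0\sup|\mathbb G|\le t_0/4)$, which is a positive constant because a centered Gaussian law on a separable Banach space charges every ball around zero. Thus $\log F_n$, and hence $F_n$, is Lipschitz on $[t_0/2,\infty)$, uniformly in $n$. The result follows from Theorem 1 and $|T_n(\hat\theta)-T_n(\mathbb G_n)|\le C_0\sup|\hat\theta-\mathbb G_n|$. ∎

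### S6. Proof of Theorem 2

*Proof of part (a).* Fix $s\in\mathcal S$, and use $\tau$ as the parameter. Let $\bar x=n^{-1}\sum_ix_i$. Adding the optimality inequalities at two levels shows that $\bar x^{\mathrm T}\hat\beta(s,\tau)$ is nondecreasing in $\tau$, as in Bassett and Koenker (1982). Take a maximal sequence of consecutive intervals in $\mathcal T$ of length $\epsilon=c_1L/n$. On each, the increment of $\bar x^{\mathrm T}\hat\theta$ is at least $-C_1c_1Ln^{-1/2}$.

In law, $\mathbb G(s,\tau)=D(s,\tau)^{-1}\Omega^{1/2}\{B(\tau)-\tau B(1)\}$, where $B$ is a $p$-dimensional Brownian motion. Condition (C2) implies $Ex_1\ne0$. Up to a uniform $O_p(\epsilon)$ error, the increments of $(Ex_1)^{\mathrm T}\mathbb G$ are therefore independent centered normal variables with variances at least $c\epsilon$. There are more than $n^{1/2}$ of them. Replacing $Ex_1$ by $\bar x$ changes them uniformly by $o_p\{(\epsilon L)^{1/2}\}$, under any coupling.

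With probability tending to one, some increment of $\bar x^{\mathrm T}\mathbb G_n$ is thus below $-c_2c_1^{1/2}Ln^{-1/2}$, where $c_2>0$ does not depend on $c_1$. Choose $c_1$ so that $c_2c_1^{1/2}\ge2C_1c_1$. Since $\bar x$ is bounded, part (a) follows. ∎

For part (b), we need a small-ball bound.

**Lemma 7.** *If $\alpha>1$, there is $c_*>0$ such that, for all large integers $N$ and every bounded measurable $f$,*

$$\mathrm{pr}\Big(\sup_{\mathcal U}|\mathbb G-f|\le c_*N^{-1/2}\Big)\le\exp(-c_*N^{d+1}).$$

*Proof.* It suffices to treat the first coordinate $\zeta$ of $\Omega^{-1/2}D\mathbb G$, which has the covariance of the process $I\{W_1(s)\le w\}$.

Fix a nonzero smooth function $P$ supported in the open unit cube of $\mathbb R^{d+1}$. Place $N_*\ge cN^{d+1}$ disjoint cubes of side $1/N$ in $\mathcal U$, with corners $u_\nu$, and put

$$P_\nu(u)=P\{N(u-u_\nu)\},\qquad X_\nu=N^{-1}\int\zeta\,\partial_w^2P_\nu\,du.$$

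For a unit vector $v\in\mathbb R^{N_*}$, let $H=N^{-1}\sum_\nu v_\nu P_\nu$ and $F=\partial_wH$. In $L^2\{ds\,\phi(w)dw\}$, disjointness of the supports gives

$$\|F\|^2\ge cN^{-d-1},\qquad\|H\|\le C\|F\|/N,\qquad\|\nabla F\|\le CN\|F\|.$$

Expand $F(s,w)=\sum_lF_l(s)h_l(w)$ in orthonormal Hermite polynomials, and expand $H$ likewise. Let $\hat F_l$ be the Fourier transform of $F_l$. Integration in $w$ and Mehler's formula give

$$\mathrm{var}(v^{\mathrm T}X)=\mathrm{var}\int F\{s,W_1(s)\}\,ds=\sum_{l\ge1}\int|\hat F_l(\lambda)|^2g^{*l}(\lambda)\,d\lambda.$$

The measure $|\hat F_l(\lambda)|^2d\lambda$ on pairs $(l,\lambda)$, $l\ge0$, has total mass $(2\pi)^d\|F\|^2$. After normalization, the means of $l$ and $|\lambda|^2$ are at most $\|\nabla F\|^2/\|F\|^2\le CN^2$. Integration by parts gives $F_l=(l+1)^{1/2}H_{l+1}$, so the normalized mass of $\{l\le\epsilon N^2\}$ is at most $C(\epsilon+N^{-2})$. For suitable constants $\epsilon,C_2>0$, at least half of the mass therefore lies in

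$$\epsilon N^2<l\le C_2N^2,\qquad|\lambda|\le C_2N.$$

Since $\alpha>1$, $g$ is a bounded centered probability density with a finite nonsingular covariance matrix. By the local limit theorem, $l^{d/2}g^{*l}(l^{1/2}\cdot)$ converges uniformly to the corresponding normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Thus $g^{*l}(\lambda)\ge cN^{-d}$ in the displayed region, and $\mathrm{var}(v^{\mathrm T}X)\ge cN^{-2d-1}$ for every unit vector $v$.

The density of $X$ is consequently at most $(CN^{d+1/2})^{N_*}$. If $\zeta$ is within $y$ of a given function, then $X$ lies in a fixed cube of side $CyN^{-d}$. This has probability at most $(CyN^{1/2})^{N_*}$. Take $y$ to be a small multiple of $N^{-1/2}$. ∎

*Proof of part (b).* Let $N=\lceil n^{2\kappa}L^{K_1}\rceil$, with $K_1$ chosen below. Let $J$ be the smallest integer with $\delta_J\le N^{-1}L^{-C_3}$, where $C_3$ is large enough that the error in Lemma 3(a) is $o(N^{-1/2})$. The constant $C_3$ does not depend on $K_1$. Since $2\kappa<1$, (S5) holds for large $n$. Also, $2^{Jd}\lesssim N^{d/\alpha}$.

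We first cover the likely values of $\theta_J$. On $\mathcal A$, for each $l<J$, replace $B_{ilk}(1)$ by zero when $|k|>2^{J+1}d^{1/2}$, and round the remaining coefficients to multiples of $n^{-C}$. Replace each $x_i$ by a nearest point in an $n^{-C}$-net of $\mathcal X$.

Because $2^J$ is at least a positive power of $n$, Lemma 1 shows that the deleted terms are smaller on $\mathcal I$ than any power of $1/n$. For large $C$, every $Z_j$ therefore changes by at most $n^{-2}$ on $\mathcal U\times\Theta$. Run (S4) with the modified $Z_j$. The recursion (S6), with $Cn^{-2}$ as its last term, shows that the modified iterates stay in $\Theta$ and that $\theta_J$ changes by at most $1/n$.

We have retained $O(nJ2^{Jd})$ numbers, each with polynomially many possible values. Hence there is a deterministic family $\mathcal F$ of continuous functions with

$$\log|\mathcal F|\lesssim nN^{d/\alpha},$$

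such that, w.h.p., $\theta_J$ is uniformly within $1/n$ of a member of $\mathcal F$.

Over distances $n^{-2\kappa'}$ in $s$, both $\theta_J$ and $\mathbb G_n$ oscillate by $\tilde O(n^{-\kappa'})=o(N^{-1/2})$, w.h.p. For $\theta_J$, use Lemma 3(b) with $R_{j'}=\ell_{j'}\asymp n^{-2\kappa'}$. For $\mathbb G_n$, use (S1) and Gaussian chaining. Outside an event of probability $o(1)$, the inequality

$$\sup_{\mathcal S\times\mathcal T}|\hat\theta-\mathbb G_n|\le c_*N^{-1/2}/2$$

therefore puts $\mathbb G_n$ within $c_*N^{-1/2}$ of $\mathcal F$ on all of $\mathcal U$. By Lemma 7, its probability is at most

$$\exp\big(L^CnN^{d/\alpha}-c_*N^{d+1}\big)+o(1).$$

This bound uses only the marginal laws, so it holds for every coupling. Finally, $N^{d+1-d/\alpha}=N^{1/(2\kappa)}\ge nL^{K_1}$. Taking $K_1>C$ makes the bound tend to zero, which proves part (b). ∎
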